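\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}

\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\true}{\mathtt{True}}
\newcommand{\LTLd}[1]{\mathrm{LTL}^{\mathrm{disc}}[#1]}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\rnd}[1]{\lfloor #1\rfloor_{N}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\home}{\mathit{home}}
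\newcommand{\one}{\mathit{one}}
\newcommand{\new}{\mathit{new}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\ctrl}{\mathit{ctrl}}
\newcommand{\mix}{\mathit{mix}}
\newcommand{\Nf}{\mathsf{N}_{\mathrm{fr}}}
\newcommand{\Ne}{\mathsf{N}_{\mathrm{ep}}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\rt}{\mathrm{root}}

\title{The Price of Averaging in Near-Optimal Scheduling\\
with a Fixed Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakagawa and Hasuo showed that a path of a Kripke structure that is optimal up
to a margin $\varepsilon$ can be computed for LTL with future discounting and
the average operator $\oplus$. We determine how the cost of this task grows
with the length $n$ of the formula, for every fixed margin
$\varepsilon\in(0,1)$ and every fixed finite set of rational-valued discounting
functions. In the worst case the smallest approximating automaton has
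$2^{\Theta(n\log\log n)}$ states, and the shortest near-optimal lasso of a
fixed four-state structure has length $2^{\Theta(n\log\log n)}$. Without
$\oplus$ both are $2^{O(n)}$. The associated gap problem is solvable in
nondeterministic space $O(n\log\log n)$, plus a term logarithmic in the
structure, and the first term is optimal. Under the exponential time
hypothesis the factor $2^{O(n\log\log n)}$ in its running time is optimal too.
The lower bounds use four atomic propositions and no discounting.
\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the algorithmic theory of \emph{linear temporal logic (LTL)} rests on
one estimate. A formula of length $n$ translates to an automaton with
$2^{O(n)}$ states~\cite{LP85,VW86}. Hence a Kripke structure $\K$ that has a
satisfying path also has a satisfying lasso of length $2^{O(n)}|\K|$.

Quantitative variants of LTL rank paths by truth values in $[0,1]$. The logics
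of Almagor, Boker and Kupferman~\cite{ABK13,ABK14,ABK16} do so by two means:
\emph{discounting}, which rewards promptness, and \emph{propositional quality
operators}, which combine objectives. The basic example of the latter is the
average $y\oplus z=(y+z)/2$. We ask whether the single-exponential estimate
extends to these logics if approximate answers are accepted.

\medskip\noindent
\textbf{Near-Optimal Scheduling and the Average Operator}\quad
With both discounting and $\oplus$, threshold model checking is
undecidable~\cite{ABK14}. Nakagawa and Hasuo~\cite{NH} showed that one can
nevertheless compute a path whose value is within a given \emph{margin}
$\varepsilon$ of the supremum. They translate the formula to an automaton that
approximates it up to $\varepsilon$, and extract a lasso from the product with
$\K$.

Their complexity bounds and experiments both suggest that $\oplus$ is
expensive, but they give no lower bound. It is plausible that a generous margin
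would remove the expense. No connective of the logic amplifies errors, so
one might expect a constant number of bits per subformula to suffice for a
constant margin.

\medskip\noindent
\textbf{Our Contribution: A Tight Superexponential Bound}\quad
We show that this expectation fails for every margin below $1$, and we
determine by how much. Fix $\varepsilon\in(0,1)$ and a finite set of
rational-valued discounting functions. Consider formulas of length at most $n$
with at most $a$ occurrences of $\oplus$, where $a\le n$ is at least a suitable
constant. Then the worst-case size of the smallest approximating automaton is
\[
 (\log a)^{\Theta(n)},\qquad\text{which is}\quad
 2^{\Theta(n\log\log n)}\quad\text{for } a=n .
\]
The same holds for the shortest $\varepsilon$-optimal lasso in a fixed
four-state Kripke structure (Thm.~\ref{thm:size}). Thus no algorithm that
writes out a lasso runs in single-exponential time, even for
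$\varepsilon=0.99$.

The cost remains if no path has to be produced. Deciding whether the optimal
value is at least $0.99$ or at most $0.01$ takes nondeterministic space
$O(n\log\log n+\log|\K|)$, and the first term cannot be lowered to
$o(n\log\log n)$. Under the exponential time hypothesis, time
$2^{o(n\log\log n)}|\K|^{O(1)}$ does not suffice (Thm.~\ref{thm:complexity}).

Our hard formulas contain no discounting. The lower bounds therefore apply to
every choice of discounting functions, including the setting
of~\cite[\S4.3]{NH}, where discount factors are part of the input.

\medskip\noindent
\textbf{Where $\log\log n$ Comes From}\quad
If all truth values are rounded to a grid, the errors caused by $a$ averages
add up to $O(\log a)$ grid steps. So $O(\log\log a)$ bits per subformula
suffice, and this is the upper bound.

For the lower bound we let a formula of length $n$ supervise a computation
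with $\Omega(n\log\log n)$ bits of memory. Digits are stored as truth values in
long chains of next-like operators. The difficulty is that a path which
misreports a digit loses far less value than the margin allows. We overcome
it in three steps.
\begin{itemize}
\item The chains are placed at the nodes of a tree of depth $d$. On a truthful
 path, the formula evaluates a fair random walk down the tree. One false
 digit at a node biases the step from that node by about $1/\sqrt d$.
\item The memory is spread over the nodes by an error-detecting code. To change
 the outcome of the computation, a path must lie at almost all nodes.
\item The computation is repeated, and successive levels of the tree inspect
 successive repetitions. The biases then add up to many standard deviations of
 the walk, and the value falls from nearly $1$ to nearly $0$.
\end{itemize}
A digit can thus take about $\sqrt d$ values, and there is room in the formula
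for a tree of depth $d\approx\sqrt{\log n}$.

\medskip\noindent
\textbf{Related Work}\quad
The closest results are upper bounds. For exponential discounting, with
$\varepsilon$ and the discount factors in the input, near-optimal scheduling is
placed in EXPSPACE with $\oplus$ and in PSPACE without it
\cite[Thms.~4.16--4.17]{NH}. Without discounting, exact truth values are
handled by automata with $2^{O(n^2)}$ states~\cite{ABK13,ABK16}. Our upper bound
applies that construction to a rounded semantics, cutting off discounted
operators at the \emph{event horizon} of~\cite{ABK14,NH}. Rounding is used in a
similar way for discounted-sum automata in~\cite{BH14}. For a fixed margin we
know of no earlier lower bound beyond the $2^{\Omega(n)}$ inherited from LTL.
The memory lower bounds of~\cite{Alur23} concern exactly optimal policies in
Markov decision processes.

Several ingredients of our lower bound are classical. Comparing tape cells
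through a chain of next operators goes back to Sistla and Clarke~\cite{SC85}.
We use Reed--Solomon codes~\cite{RS60} to spread data over unreliable stores, as
in Rabin's information dispersal~\cite{Rabin89}. Detecting a bias of order
$1/\sqrt d$ from $d$ tosses is the \emph{coin problem}, see
e.g.~\cite{BV10}. Slightly superexponential lower bounds from the exponential
time hypothesis are studied, for other problems, in~\cite{LMS18}.

\medskip\noindent
\textbf{Organization of the Paper}\quad
The logic and the problems are defined in \S\ref{sec:logic}. The upper bound is
in \S\ref{sec:upper}. In \S\ref{sec:lower} we construct the hard formulas and
derive the main theorems, and \S\ref{sec:concl} lists open questions. Proofs
that are not given in place are in Appendix~\ref{app}.

\medskip\noindent
\textbf{Notations and Terminologies}\quad
Logarithms are binary. We fix a finite set $\AP$ of at least four atomic
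propositions. A \emph{computation} is a word
$\pi=\pi_0\pi_1\ldots\in(2^{\AP})^\omega$, and $\pi^i=\pi_i\pi_{i+1}\ldots$.
A \emph{Kripke structure} $\K$ is a finite directed graph without dead ends
whose $|\K|$ states are labeled with subsets of $\AP$. As in~\cite{NH}, a
\emph{path} is infinite and may start anywhere. Formulas and automata are
applied to a path through its labels. A \emph{lasso of length $\ell$} is a path
$\xi_1\xi_2^\omega$ with $|\xi_1|+|\xi_2|=\ell$.

\section{The Logic $\LTLd{\D,\{\oplus\}}$, and Its Approximation Problems}
\label{sec:logic}

A \emph{discounting function} is a strictly decreasing map
$\eta\colon\mathbb N\to[0,1]$ with limit $0$. Throughout the paper $\D$ is a
fixed finite, possibly empty, set of discounting functions with rational
values.

\begin{defi}[$\LTLd{\D,\{\oplus\}}$~\cite{ABK14,NH}]\label{def:logic}
For $p\in\AP$ and $\eta\in\D$, formulas are given by
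\[
 \varphi::=\true\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid
 \varphi\oplus\varphi\mid\X\varphi\mid\varphi\U\varphi\mid
 \varphi\U_\eta\varphi .
\]
The value $\sem{\pi,\varphi}\in[0,1]$ is $1$ for $\true$. For $p$ it is $1$ if
$p\in\pi_0$ and $0$ otherwise. The connectives $\lnot,\land,\oplus$ denote
$1-y$, $\min\{y,z\}$ and $(y+z)/2$. Moreover
$\sem{\pi,\X\varphi}=\sem{\pi^1,\varphi}$ and
\begin{equation}\label{eq:until}
 \sem{\pi,\varphi_1\U_\eta\varphi_2}=\sup_{i\ge0}\,\min\Bigl\{
 \eta(i)\sem{\pi^i,\varphi_2},\ \min_{j<i}\eta(j)\sem{\pi^j,\varphi_1}\Bigr\}.
\end{equation}
The clause for $\U$ is~(\ref{eq:until}) with $1$ in place of $\eta$. The
operators $\lor,\F,\G$ are the usual abbreviations.
\end{defi}

The \emph{length} $|\varphi|$ is the number of nodes of the syntax tree. Since
$\AP$ and $\D$ are fixed, it is the length in bits up to a constant factor.
We write $a(\varphi)$ for the number of occurrences of $\oplus$, and
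$\opt(\K,\varphi)$ for the supremum of $\sem{\xi,\varphi}$ over the paths $\xi$
of $\K$.

\begin{defi}[near-optimality, gap problem]
A path $\xi$ of $\K$ is \emph{$\varepsilon$-optimal} for $\varphi$ if
$\sem{\xi,\varphi}\ge\opt(\K,\varphi)-\varepsilon$. For rationals
$0<\alpha<\beta<1$, the promise problem $\Gap(\alpha,\beta)$ is to accept
$(\K,\varphi)$ if $\opt(\K,\varphi)\ge\beta$ and to reject it if
$\opt(\K,\varphi)\le\alpha$.
\end{defi}

\begin{defi}[approximating automaton~\cite{NH}]
A \emph{$[0,1]$-acceptance automaton} $\A$ is a nondeterministic automaton over
$2^{\AP}$, with a total transition relation, in which each of the $|\A|$ states
has an \emph{acceptance value} in $[0,1]$. We let $\Lang(\A)(\pi)$ be the
greatest acceptance value that some run over $\pi$ visits infinitely often.
We say that $\A$ \emph{$\varepsilon$-approximates} $\varphi$ if, for all $\pi$,
\[
 \sem{\pi,\varphi}-\varepsilon\le\Lang(\A)(\pi)\le\sem{\pi,\varphi}.
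\]
\end{defi}

The last stage of the algorithm in~\cite{NH} gives the following.

\begin{lem}[\cite{NH}]\label{lem:lasso}
Let $\A$ $\varepsilon$-approximate $\varphi$. In the product $\A\times\K$, let
$y$ be the greatest acceptance value of a reachable state that lies on a cycle.
Then $\opt(\K,\varphi)-\varepsilon\le y\le\opt(\K,\varphi)$, and $\K$ has an
$\varepsilon$-optimal lasso of length at most $2|\A||\K|$.
\end{lem}
\begin{proof}
We have $y=\max_\xi\Lang(\A)(\xi)$, which gives the inequalities. Take a
shortest path to a state that attains $y$ and a shortest cycle through it.
They project to a lasso $\xi$ with $\sem{\xi,\varphi}\ge\Lang(\A)(\xi)=y$.
\end{proof}

\section{Small Approximating Automata}\label{sec:upper}

Let $\varphi$ be a formula and $\varepsilon\in(0,1)$. By decreasing
$\varepsilon$ we may assume that it is rational. As $\D$ is finite, there is
$H\ge1$ with $\eta(H)\le\varepsilon/4$ for all $\eta\in\D$. There is also a
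rational $\rho\in[0,1)$ such that each $\eta(i)$ is either $1$ or at most
$\rho$. Put
\[
 N=\Bigl\lceil\frac4\varepsilon\,
 \max\Bigl\{\frac1{1-\rho},\ \lceil\log(a(\varphi)+1)\rceil\Bigr\}\Bigr\rceil,
 \qquad \rnd{y}=\frac{\lfloor Ny\rfloor}{N}.
\]

\begin{defi}[rounded semantics]
The value $\sem{\pi,\psi}'\in\{0,\frac1N,\dots,1\}$ is defined as in
Def.~\ref{def:logic}, except that
\begin{align*}
 \sem{\pi,\psi_1\oplus\psi_2}'&=\rnd{(\sem{\pi,\psi_1}'+\sem{\pi,\psi_2}')/2},\\
 \sem{\pi,\psi_1\U_\eta\psi_2}'&=\max_{i<H}\,\min\Bigl\{
 \rnd{\eta(i)\sem{\pi^i,\psi_2}'},\
 \min_{j<i}\rnd{\eta(j)\sem{\pi^j,\psi_1}'}\Bigr\}.
\end{align*}
\end{defi}

Roundings may be nested to depth linear in $|\varphi|$, yet their total effect
is only logarithmic.

\begin{lem}\label{lem:round}
For every subformula $\psi$ of $\varphi$ and every $\pi$,
\[
 \bigl|\sem{\pi,\psi}-\sem{\pi,\psi}'\bigr|\;\le\;
 E(\psi):=\frac\varepsilon4+\frac{\log(a(\psi)+1)}N\;\le\;\frac\varepsilon2 .
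\]
\end{lem}

An automaton can guess and verify the rounded values of all subformulas, as
in~\cite{ABK13}.

\begin{prop}\label{prop:upper}
For fixed $\varepsilon$ and $\D$, every formula $\varphi$ is
$\varepsilon$-approximated by an automaton with
$(\log(a(\varphi)+4))^{O(|\varphi|)}$ states. Its states are strings of
$O(|\varphi|\log\log(a(\varphi)+4))$ bits. Its initial states, transitions and
acceptance values can be computed from these strings in polynomial time and
linear space.
\end{prop}

In particular $2^{O(|\varphi|)}$ states suffice if the number of averages is
bounded.

\section{Lower Bounds for $\LTLd{\emptyset,\{\oplus\}}$}\label{sec:lower}

By a \emph{machine} we mean a nondeterministic Turing machine with a read-only
binary input and one binary work tape. When it runs \emph{with $s$ cells}, the
work tape has length $s$, is initially zero, and has ends that the head can
sense.

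The input $x\in\{0,1\}^*$ is supplied by a Kripke structure $\K_x$ over the
propositions $\tick$, $\bit$, $\home$ and $\one$. Its states are the triples
$(i,b_1,b_2)\in\{0,\dots,|x|\}\times\{0,1\}^2$, and its edges are
\[
 (i,b_1,b_2)\to\bigl((i+b_1')\bmod(|x|+1),\,b_1',\,b_2'\bigr)
 \qquad\text{for all } b_1',b_2'\in\{0,1\}.
\]
The four propositions hold, respectively, if $b_1=1$; if $b_2=1$; if $i=0$; and
if $i\ge1$ and $x_i=1$. Thus a path chooses $\tick$ and $\bit$ freely, and
successive ticks display the symbols of $x$ cyclically, with $\home$ as an end
marker. For the empty word $x$ there are four states.

All our lower bounds follow from one simulation.

\begin{thm}[simulation]\label{thm:sim}
Let $M$ be a machine and $\delta\in(0,\frac12)$. There are constants $a_0$ and
$c$ such that, for all integers $a_0\le a\le s$, there is an
$\LTLd{\emptyset,\{\oplus\}}$ formula $\varphi_{s,a}$ with at most $a$ averages
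and of length at most $cs/\log\log a$ that has the following properties
whenever $|x|\le s^4$.
\begin{enumerate}
\item If $M$ accepts $x$ with $s$ cells, then
 $\opt(\K_x,\varphi_{s,a})\ge1-\delta$.
\item If a path $\xi$ of $\K_x$ has $\sem{\xi,\varphi_{s,a}}>\delta$, then $M$
 accepts $x$ with $s$ cells. If moreover $\xi$ is a lasso of length $\ell$,
 then $M$ does so in at most $\ell$ moves.
\end{enumerate}
The formula can be printed in time $s^{O(1)}$ and space $s^{o(1)}$.
\end{thm}

We prove the theorem in \S\ref{sub:tree}--\ref{sub:correct}. Asymptotic notation
there is uniform in $a\le s$, with constants that depend on $M$ and $\delta$.

\subsection{A Tree of Drums}\label{sub:tree}

Choose a positive integer $C$ and then a rational $\gamma\in(0,1)$ with
\begin{equation}\label{eq:const}
 C^{-2}\le\delta/2,\qquad 2\exp(8C^2)\sqrt\gamma\le\delta/2 .
\end{equation}
Let $Q=2^k$ be the greatest power of two with $(8CQ)^2\le\sqrt{\log a}$. We take
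$a_0$ large enough that $k\ge1$. A \emph{digit} is an element of
$\{0,\dots,Q-1\}$. Put
\[
 J=2Q,\qquad d=(4CJ)^2,\qquad B=4J,\qquad P=dB^d .
\]
Then $d\le\sqrt{\log a}$, and
\begin{equation}\label{eq:sizes}
 k=\tfrac14\log\log a-O(1),\qquad
 P=2^{O(\sqrt{\log a}\,\log\log a)} .
\end{equation}
In particular $P=s^{o(1)}$, and $P\le a$ if $a_0$ is large.

\begin{defi}[the tree]
\emph{Nodes} are the words of length at most $d$ over the $B$-letter alphabet
\[
 \{\sw,\sr\}\times\{0,\dots,J-1\}\times\{+1,-1\}.
\]
The components of a letter $(t,j,\sigma)$ are its \emph{side}, \emph{slot} and
\emph{sign}. The \emph{depth} of a node is its length. Nodes of depth $d$ are
\emph{leaves}, and the others are \emph{inner}. A leaf is \emph{good} if its
signs sum to at least $-C\sqrt d$.
\end{defi}

We encode the work tape by a code with $P$ coordinates. The coordinates are the
pairs $(i,v)$ with $0\le i<d$ and $v$ a leaf. The coordinate $(i,v)$ is
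\emph{owned} by the ancestor of $v$ at depth $i$. So each depth owns $B^d$
coordinates, shared equally among its nodes.

Let $m=\lceil(\log P)/k\rceil$ and $\kappa=\lceil\gamma P\rceil$. We use the
field with $2^{km}\ge P$ elements, and write each element as $m$ digits.
A \emph{codeword} is the list of values, at $P$ fixed distinct points, of a
polynomial of degree less than $\kappa$. Hence
\begin{equation}\label{eq:code}
 \text{two codewords that agree in at least $\gamma P$ coordinates are equal.}
\end{equation}
The coefficients of the polynomial hold $\kappa km$ bits. We pad the work tape
with zeros, cut it into $R=\lceil s/(\kappa km)\rceil$ \emph{blocks}, and
represent each block by a codeword. Zero blocks are represented by zero digits.

Each inner node $v$ stores its share of these codewords on a \emph{drum}, a
cyclic array of digits. The drum has one \emph{entry} for each block, each
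coordinate owned by $v$, and each of the $m$ digits, in lexicographic order.
If $v$ has depth $i$, the number of entries is $L_v=RmB^{d-i}$. Every $L_v$
divides $L:=RmB^d$, and
\begin{equation}\label{eq:total}
 \sum_{v\text{ inner}}L_v=RmP\le\frac{s}{\gamma k}+mP .
\end{equation}
The formula will spend $O(1)$ symbols on each entry. The division by $k$
in~(\ref{eq:total}) is therefore the source of the lower bound.

\subsection{The Controller}\label{sub:ctrl}

The drums are operated by a nondeterministic \emph{controller}. It remembers
the state and the head positions of $M$, one codeword and some counters. It
has no room for the contents of the drums, and has to guess them.

The controller makes one transition per \emph{frame}, and sees one symbol of
the cyclic input in each frame. Four frames, numbered $h=0,1,2,3$, form a
\emph{step}, and $L$ steps form a \emph{pass}. A run is divided into
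\emph{epochs}, each made of whole passes.

Steps are numbered $\tau=0,1,\dots$ within an epoch. In step $\tau$ the
controller visits entry $\tau\bmod L_v$ of every drum $v$, and announces two
digits for it: a freely guessed old content $r_v(\tau)$ and a new content
$w_v(\tau)$. We require $w_v(\tau)=r_v(\tau)$ except where the following
definition says that a digit is written.

\begin{defi}[epoch]\label{def:epoch}
In an epoch the controller proceeds as follows.
\begin{enumerate}
\item It resets the state and the heads of $M$. During one pass it writes $0$
 at every visit to every entry.
\item Until $M$ is in an accepting state, it repeats the following.
 \begin{enumerate}
 \item \emph{Fetch.} During one pass it collects the digits $r_v(\tau)$ for the
  entries of the block under the work head, at the first visit to each. It
  checks that they form a codeword.
 \item \emph{Input.} It finds the symbol under the input head, by waiting for
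  $\home$ and counting frames. It then waits for the end of the current pass.
 \item \emph{Store.} It chooses a move of $M$ for the symbols so obtained, and
  updates the state, the heads and the codeword. During one pass it writes the
  new codeword, at every visit to the entries of the fetched block.
 \end{enumerate}
\item It performs one last pass, whose steps are called \emph{idle}.
\end{enumerate}
If a check fails or no move is available, the controller has no transition.
\end{defi}

An inner node $v$ is \emph{faithful} in a completed epoch if
\[
 r_v(\tau+L_v)=w_v(\tau)\qquad\text{for every non-idle step }\tau .
\]
Because of the idle pass, step $\tau+L_v$ belongs to the same epoch. An epoch is
\emph{genuine} if the moves chosen in it form an accepting computation of $M$
on $x$ with $s$ cells.

\begin{lem}\label{lem:epoch}
\begin{enumerate}
\item If $M$ accepts $x$ with $s$ cells, the controller has a run with
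 infinitely many epochs in which all inner nodes are always faithful.
\item A completed epoch whose faithful nodes together own at least $\gamma P$
 coordinates is genuine.
\end{enumerate}
\end{lem}
\begin{proof}
For 1, follow an accepting computation in every epoch and guess truthfully.

For 2, consider a fetch. On a faithful drum, each collected digit is the one
last written to that entry. The fetched codeword therefore agrees in at least
$\gamma P$ coordinates with the codeword last written for that block. By
(\ref{eq:code}) they are equal. By induction on the moves, the controller always
works with the true tape contents.
\end{proof}

A path \emph{encodes} a run as follows. Each frame occupies $W$ consecutive
positions, and $\tick$ holds exactly at the first of them. Along a frame, $\bit$
spells out these fields, at fixed offsets.
\begin{itemize}
\item The first bit is $1$ exactly in the first frame of an epoch, and the
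 second bit is $1$ exactly in the frames of idle steps. We put
 $\new:=\tick\land\bit$ and $\idle:=\tick\land\X\bit$.
\item For each inner node $v$ and each side $t$ there is a \emph{port} at offset
 $o(v,t)$. It holds the string $1^z0^{J-z}1^z0^{J-z}$ for a \emph{count}
 $z\in\{0,\dots,J\}$. In frame $h$ of step $\tau$ the count is
 \begin{equation}\label{eq:ports}
  g_h(w_v(\tau))\ \text{ on side }\sw,\qquad
  J-g_h(r_v(\tau))\ \text{ on side }\sr,
 \end{equation}
 where $g_0(u)=u$, $g_1(u)=Q+u$, $g_2(u)=Q-u$ and $g_3(u)=2Q-u$.
\item The rest holds the state of the controller and some auxiliary bits.
\end{itemize}
Note that $W>J$. Since the controller is small, ordinary LTL describes it
cheaply.

\begin{lem}\label{lem:ctrl}
For a suitable $W=s^{o(1)}$ there is an LTL formula $\ctrl$, of length
$s^{o(1)}$ and computable in time $s^{o(1)}$, with the following property for
$|x|\le s^4$. Every path of $\K_x$ that satisfies $\ctrl$ encodes a run on $x$
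with infinitely many epochs, and every such run is encoded by a path of $\K_x$
that satisfies $\ctrl$.
\end{lem}

\subsection{Construction of $\varphi_{s,a}$}\label{sub:formula}

The formula $\ctrl$ does not constrain the guesses $r_v(\tau)$ to be faithful.
That is the task of the averages.

Suppose that $\chi$ is an LTL formula that first holds at position $i$ of $\pi$.
Directly from the semantics of $\U$,
\begin{equation}\label{eq:two}
 \sem{\pi,\lnot\chi\U(\chi\land\psi)}=\sem{\pi^i,\psi},\qquad
 \sem{\pi,\psi\U\chi}=\min_{j<i}\sem{\pi^j,\psi}.
\end{equation}
Hence the following abbreviations evaluate $\psi$ at the start of the next
frame and of the next epoch, respectively:
\[
 \Nf\psi:=\X\bigl(\lnot\tick\U(\tick\land\psi)\bigr),\qquad
 \Ne\psi:=\X\bigl(\lnot\new\U(\new\land\psi)\bigr).
\]
As $J$ is a power of two, a balanced tree of averages computes the arithmetic
mean of $J$ formulas. We denote it by $\bigoplus_{j<J}$.

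\begin{defi}[the formula $\varphi_{s,a}$]\label{def:formula}
For a leaf $v$, let $\psi_v$ be $\true$ if $v$ is good and $\lnot\true$
otherwise. For an inner node $v$, write $b_{v,t,j}:=\X^{o(v,t)+j}\bit$ and put
\begin{align*}
 \mix_{v,t}&:=\Bigl(\,\bigoplus_{j<J}\bigl(
   (b_{v,t,j}\land\Ne\psi_{v(t,j,+1)})\lor
   (\lnot b_{v,t,j}\land\Ne\psi_{v(t,j,-1)})\bigr)\Bigr)\U\X^{W-J}\tick,\\
 \psi_v&:=\Bigl(\lnot\tick\lor
   \bigl(\mix_{v,\sw}\oplus\Nf^{\,4L_v}\mix_{v,\sr}\bigr)\Bigr)\U\idle .
\end{align*}
Finally, $\varphi_{s,a}:=\ctrl\land\G(\lnot\new\lor\psi_{\rt})$.
\end{defi}

We comment on two aspects of the definition.

\medskip\noindent
\textbf{Digits as Weights}\quad
A port with count $z$ makes $\mix_{v,t}$ select $z$ positive and $J-z$ negative
children. The formula $\psi_v$ averages the mixture for a digit $w_v(\tau)$
with the complementary mixture for the digit $r_v(\tau+L_v)$. If the digits
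are equal, the two signs get equal weight. The four variants $g_h$, and the
repeated string in a port, will let us remove all other dependence on the
data. Without them a path could direct the weight towards the few nodes where it
is faithful.

\medskip\noindent
\textbf{Size}\quad
The formula of each child occurs exactly once in $\psi_v$. Apart from these,
$\psi_v$ has $O(L_v+JW)$ symbols, of which $2J-1$ are averages. There are
$(B^d-1)/(B-1)$ inner nodes, so there are fewer than $B^d\le a$ averages in
total. By (\ref{eq:sizes}), (\ref{eq:total}) and Lem.~\ref{lem:ctrl},
\begin{equation}\label{eq:length}
 |\varphi_{s,a}|=O(s/k)+s^{o(1)}=O(s/\log\log a).
\end{equation}
A depth-first traversal with counters prints the formula in time $s^{O(1)}$ and
space $s^{o(1)}$.

\subsection{Correctness}\label{sub:correct}

Fix a path $\xi$ of $\K_x$ that satisfies $\ctrl$. Let $V_v(e)$ be the value of
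$\psi_v$ at the start of epoch $e=0,1,\dots$, so that
$\sem{\xi,\varphi_{s,a}}=\inf_eV_{\rt}(e)$. Let $f_v(e)$ be $0$ if $v$ is
faithful in epoch $e$, and $1$ otherwise.

The next lemma is the core of the construction. Whatever the data are, a false
digit produces one and the same bias.

\begin{lem}[bias]\label{lem:bias}
For every inner node $v$ and every epoch $e$,
\begin{equation}\label{eq:bias}
 V_v(e)\;\le\;\frac1B\sum_{(t,j,\sigma)}
 \Bigl(1-\frac{\sigma f_v(e)}{J}\Bigr)\,V_{v(t,j,\sigma)}(e+1).
\end{equation}
Equality holds if $f_v(e)=0$ and $V_{v(t,j,\sigma)}(e+1)$ depends only on
$\sigma$.
\end{lem}
\begin{proof}
Define
\[
 y_{t,\sigma}=\frac1J\sum_{j<J}V_{v(t,j,\sigma)}(e+1),\qquad
 \Lambda_t(z)=\frac{z\,y_{t,+1}+(J-z)\,y_{t,-1}}J .
\]
We evaluate $\mix_{v,t}$ at the start of a frame of epoch $e$ whose port $(v,t)$
has count $z$. The formula $\X^{W-J}\tick$ first holds at offset $J$. By
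(\ref{eq:two}) we obtain the minimum of $J$ means, one for each offset $i<J$.
At offset $i$, slot $j$ selects its positive child exactly if
$(i+j)\bmod J<z$. Each slot does so for exactly $z$ offsets. So the $J$ means
have average $\Lambda_t(z)$, and their minimum is at most $\Lambda_t(z)$. If the
values of the children depend only on the sign, all $J$ means equal
$\Lambda_t(z)$.

Again by (\ref{eq:two}), $V_v(e)$ is the minimum of
$\mix_{v,\sw}\oplus\Nf^{4L_v}\mix_{v,\sr}$ over the starts of the non-idle
frames of epoch $e$. Take a non-idle step $\tau$, and let $u=w_v(\tau)$ and
$u'=r_v(\tau+L_v)$. By (\ref{eq:ports}), the four frames of this step give
\begin{equation}\label{eq:affine}
 V_v(e)\le\tfrac12\bigl(\Lambda_{\sw}(Q+z_1)+\Lambda_{\sr}(Q+z_2)\bigr)
\end{equation}
for the four points $(z_1,z_2)=\pm(u,-u')$ and $(z_1,z_2)=\pm(u-Q,\,Q-u')$.

The right-hand side of (\ref{eq:affine}) is affine in $(z_1,z_2)$, so the
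inequality holds on the convex hull of these points. The hull is symmetric
about the origin, and therefore contains $(0,0)$. At this point
(\ref{eq:affine}) is (\ref{eq:bias}) for $f_v(e)=0$.

If $f_v(e)=1$, choose $\tau$ with $u\ne u'$. The hull contains $(u-z,\,z-u')$
for every real $z\in[0,Q]$. Taking $z=(u+u')/2$ and using symmetry, we find
both of the points $\pm\frac{u-u'}2(1,1)$ in it. Since $|u-u'|\ge1$, it contains
$(-\frac12,-\frac12)$. At this point (\ref{eq:affine}) gives a child of sign
$\sigma$ the weight
\[
 \frac1{2J}\cdot\frac{Q-\sigma/2}{J}=\frac1B\Bigl(1-\frac\sigma J\Bigr),
\]
as required.

Under the conditions for equality, every non-idle frame has $z_1+z_2=0$, and
$\Lambda_{\sw}=\Lambda_{\sr}$. Every such frame thus contributes exactly
$\Lambda_{\sw}(Q)$, which is the right-hand side of~(\ref{eq:bias}).
\end{proof}

Iterating (\ref{eq:bias}) bounds $V_{\rt}(e)$ by the probability that a random
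walk reaches a good leaf. Its step from depth $i$ is biased if the current node
is unfaithful in epoch $e+i$. If half of the steps are biased, the drift of the
sum of signs is $-d/(2J)=-2C\sqrt d$, twice what a good leaf tolerates. This
leads to the following.

\begin{lem}[amplification]\label{lem:amp}
\begin{enumerate}
\item If all inner nodes are faithful in all epochs, then
 $\sem{\xi,\varphi_{s,a}}\ge1-\delta$.
\item If no epoch is genuine, then $\sem{\xi,\varphi_{s,a}}\le\delta$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Thm.~\ref{thm:sim}]
The size and computability of $\varphi_{s,a}$ were established in
\S\ref{sub:formula}. Property~1 follows from Lem.~\ref{lem:epoch}.1,
Lem.~\ref{lem:ctrl} and Lem.~\ref{lem:amp}.1.

For property 2, a path of value greater than $\delta$ satisfies $\ctrl$, since
$\ctrl$ is Boolean. By Lem.~\ref{lem:amp}.2 it has a genuine epoch, so $M$
accepts. The suffixes that start within this epoch are pairwise distinct,
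because they differ in the distance to the first position where $\new$ holds.
A lasso of length $\ell$ has at most $\ell$ distinct suffixes. In that case
the epoch has at most $\ell$ positions, and so at most $\ell$ moves.
\end{proof}

\subsection{Complexity}\label{sub:main}

\begin{thm}[main theorem, size of lassos and automata]\label{thm:size}
Fix $\varepsilon\in(0,1)$ and a finite set $\D$ of rational-valued discounting
functions. There are constants $a_0,c_1,c_2>0$ and a four-state Kripke structure
$\K_0$ such that the following hold for all integers $a_0\le a\le n$.
\begin{enumerate}
\item Every $\LTLd{\D,\{\oplus\}}$ formula of length at most $n$ with at most
 $a$ averages is $\varepsilon$-approximated by an automaton with at most
 $(\log a)^{c_2n}$ states. In every Kripke structure $\K$ it has an
 $\varepsilon$-optimal lasso of length at most $(\log a)^{c_2n}|\K|$.
\item For some such formula, without discounting, every
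 $\varepsilon$-approximating automaton has at least $(\log a)^{c_1n}$ states,
 and every $\varepsilon$-optimal lasso of $\K_0$ has length at least
 $(\log a)^{c_1n}$.
\end{enumerate}
\end{thm}
\begin{proof}
Item 1 is Prop.~\ref{prop:upper} combined with Lem.~\ref{lem:lasso}.

For item 2, let $\K_0$ be $\K_x$ for the empty word $x$. Let $M$ increment its
work tape as a binary counter and accept on overflow. With $s$ cells this takes
at least $2^s$ moves. Apply Thm.~\ref{thm:sim} with
$\delta=(1-\varepsilon)/3$ and $s=\lfloor(n\log\log a)/c\rfloor$. We enlarge
$a_0$ so that $\log\log a_0\ge c$. Then $s\ge n\ge a$ and
$|\varphi_{s,a}|\le n$.

An $\varepsilon$-optimal lasso has value at least
$1-\delta-\varepsilon>\delta$. Its length is therefore at least
$2^s=(\log a)^{\Omega(n)}$. By Lem.~\ref{lem:lasso}, an
$\varepsilon$-approximating automaton has at least $2^s/8$ states.
\end{proof}

The simulation also gives lower bounds that are independent of the output
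format. We use the \emph{exponential time hypothesis (ETH)}~\cite{IP01} only
through its consequence that 3-SAT with $\ell$ variables has no deterministic
algorithm with running time $2^{o(\ell)}$.

\begin{thm}[complexity of the gap problem]\label{thm:complexity}
Fix rationals $0<\alpha<\beta<1$ and a finite set $\D$ of rational-valued
discounting functions. Consider $\Gap(\alpha,\beta)$ for
$\LTLd{\D,\{\oplus\}}$, and write $n=|\varphi|$.
\begin{enumerate}
\item It is solvable in nondeterministic space $O(n\log\log n+\log|\K|)$, and
 in deterministic time $2^{O(n\log\log n)}|\K|^{O(1)}$.
\item It is not solvable in nondeterministic space
 $o(n\log\log n)+O(\log|\K|)$.
\item Assuming ETH, it is not solvable in deterministic time
 $2^{o(n\log\log n)}|\K|^{O(1)}$.
\end{enumerate}
\end{thm}

\section{Conclusions and Future Work}\label{sec:concl}

For a fixed margin and a fixed finite set of rational-valued discounting
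functions, the average operator raises the worst-case size of approximating
automata and near-optimal lassos from $2^{O(n)}$ to $2^{\Theta(n\log\log n)}$.
In this setting the approach of~\cite{NH} can be implemented within the latter
bound, and no algorithm that outputs a lasso can do better. The result is
asymptotic. Our constants are very large, and it does not account for running
times observed on small formulas.

We leave two questions open.

\medskip\noindent
\textbf{Discount Factors in the Input}\quad
If discount factors may approach $1$ as the formula grows, our lower bounds
remain valid, but $H$ and $\rho$ in \S\ref{sec:upper} are no longer constants.
We do not know whether lassos of length $2^{O(n\log\log n)}|\K|$ still suffice
for a fixed margin.

\medskip\noindent
\textbf{Open Systems}\quad
Near-optimal controller synthesis is proposed in~\cite{NH}. It is natural to ask
whether the factor $\log\log n$ reappears there in the second exponent. Our
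argument does not show this, since it lets one player choose all the guesses
along a single path.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lem.~\ref{lem:round}}
\begin{proof}
The bound $E(\psi)\le\varepsilon/2$ holds by the choice of $N$. For the other
inequality we use induction on $\psi$. Atoms have no error. The operators
$\lnot,\land,\X,\U$ do not increase a uniform error bound, and $E$ does not
decrease from a subformula to its parent.

Let $\psi=\psi_1\oplus\psi_2$ and $n_i=a(\psi_i)+1$. Then
$a(\psi)+1=n_1+n_2\ge2\sqrt{n_1n_2}$. The error is at most
\[
 \frac{E(\psi_1)+E(\psi_2)}2+\frac1N
 =\frac\varepsilon4+\frac{\log(2\sqrt{n_1n_2})}N\le E(\psi).
\]

Let $\psi=\psi_1\U_\eta\psi_2$ and $E=E(\psi)$. Consider one of the products in
(\ref{eq:until}). If its discount is $1$, rounding has no effect and the error
is at most $E$. Otherwise the error is at most $\rho E+1/N\le E$, because
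$1/N\le(1-\rho)\varepsilon/4$. Let $y_1$ be the maximum of the terms of
(\ref{eq:until}) with $i<H$, and $y_2$ the supremum of the others. We have shown
$|y_1-\sem{\pi,\psi}'|\le E$, and we also have $0\le y_2\le\eta(H)\le E$. Hence
\[
 \bigl|\sem{\pi,\psi}-\sem{\pi,\psi}'\bigr|
 =\bigl|\max\{y_1,y_2\}-\max\{\sem{\pi,\psi}',0\}\bigr|\le E.\qedhere
\]
\end{proof}

\subsection{Proof of Prop.~\ref{prop:upper}}
\begin{proof}
Let $n=|\varphi|$. An \emph{annotation} of $\pi$ assigns a value
$y_\psi(i)\in\{0,\frac1N,\dots,1\}$ to each subformula $\psi$ and position $i$.
Call it \emph{correct} if it satisfies the defining clause of the rounded
semantics for every atom and every connective other than $\U$, and if for each
$\psi=\psi_1\U\psi_2$,
\begin{align}
 y_\psi(i)&=\max\bigl\{y_{\psi_2}(i),\,\min\{y_{\psi_1}(i),y_\psi(i+1)\}\bigr\}
 &&\text{for all } i,\label{eq:local}\\
 y_\psi(i)&=y_{\psi_2}(i)&&\text{for infinitely many } i.\label{eq:fair}
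\end{align}

The annotation $y_\psi(i)=\sem{\pi^i,\psi}'$ is correct. Only (\ref{eq:fair})
needs an argument. Suppose that $y_\psi>y_{\psi_2}$ from some position on.
By (\ref{eq:local}), $y_\psi$ is nondecreasing from there, and so is eventually
a constant $y$. From then on $y_{\psi_2}\le y-\frac1N$. The semantics of $\U$
gives $y\le y-\frac1N$, a contradiction.

It is also the only correct annotation, by induction on $\psi$. For the case of
$\U$, unfold (\ref{eq:local}) from $i$ up to a position $i'\ge i$ at which
(\ref{eq:fair}) holds. This shows that $y_\psi(i)$ is the maximum of those terms
of the semantics of $\U$ that belong to the positions $i,\dots,i'$. Since $i'$
can be arbitrarily large, $y_\psi(i)$ is the supremum of all the terms.

The automaton guesses an annotation. A state holds its values at $H+1$
consecutive positions, together with $y_\varphi(0)$. This suffices to check all
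conditions except (\ref{eq:fair}) on transitions. A violation leads to a sink
with acceptance value $0$. The conditions (\ref{eq:fair}) are awaited in turn by
the usual cyclic counter with at most $n+1$ values. A state in which the counter
completes a round has acceptance value $\max\{0,y_\varphi(0)-\varepsilon/2\}$,
and all other states have value $0$. Therefore
\[
 \Lang(\A)(\pi)=\max\{0,\sem{\pi,\varphi}'-\varepsilon/2\},
\]
and $\A$ $\varepsilon$-approximates $\varphi$ by Lem.~\ref{lem:round}.

There are at most $(n+1)(N+1)^{(H+1)n+1}+1$ states, where $H$ is a constant and
$N=O(\log(a(\varphi)+4))$. All checks consist of arithmetic on $O(\log N)$-bit
numbers and finitely many rational constants.
\end{proof}

\subsection{Proof of Lem.~\ref{lem:ctrl}}
\begin{proof}
Let $T=P+\lceil\log s\rceil$, so that $T=s^{o(1)}$. A state of the controller
consists of:
\begin{itemize}
\item the state of $M$ and the current phase of Def.~\ref{def:epoch};
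\item the head positions, the index of the fetched block, the counter for the
 input, the frame number $h$ and the step number modulo $L$, each of
 $O(\log s)$ bits;
\item a buffer of $Pkm$ bits for one codeword, and two digits for each inner
 node.
\end{itemize}
Together with the two flags and the ports, these are $T^{O(1)}$ bits. We call
them the \emph{proper part} of a frame.

Given two proper parts and an input symbol, one can decide in time $T^{O(1)}$
whether the first is initial, and whether the second may follow the first.
Indeed, locating an entry on a drum is integer arithmetic. The field has fewer
than $PQ$ elements, so it can be constructed by exhaustive search. Codewords
are checked, decoded and encoded by polynomial interpolation and evaluation.
By the standard simulation of machines by circuits, both tests are computed by
one Boolean circuit of fan-in two that can be built in time $T^{O(1)}$.

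The auxiliary bits of a frame hold the gate values of this circuit, evaluated on
that frame, its input symbol and the next frame. This determines
$W=T^{O(1)}$. Seen from the start of a frame, the correctness of a gate is a
Boolean combination of at most three of the formulas $\home$, $\one$ and
$\X^j\bit$ with $j<2W$. Let $\ctrl$ be the conjunction of the following:
\begin{itemize}
\item $\tick\land\G\bigl(\lnot\tick\lor(\X^W\tick\land
 \bigwedge_{0<j<W}\X^j\lnot\tick)\bigr)$;
\item at every tick, all gates are correct and the successor test succeeds;
\item at position $0$, the initiality test succeeds;
\item $\G\F\new$.
\end{itemize}
This formula has length $O(W^2)=s^{o(1)}$ and has the stated properties.
\end{proof}

\subsection{Proof of Lem.~\ref{lem:amp}}
\begin{proof}
Let $\mu$ be the uniform distribution on the leaves.

\smallskip\noindent\emph{Item 1.}
We claim that $V_v(e)$ is the fraction of good leaves among the leaves below
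$v$. This fraction depends only on the depth of $v$ and the sum of its signs.
So the claim follows by induction from the leaves, using the equality case of
Lem.~\ref{lem:bias}. Under $\mu$ the sum of the signs has mean $0$ and variance
$d$. Chebyshev's inequality and (\ref{eq:const}) give
$V_{\rt}(e)\ge1-C^{-2}\ge1-\delta$ for all $e$.

\smallskip\noindent\emph{Item 2.}
We first choose the epoch in which the walk starts. For $0\le i<d$, let $q_i(e)$
be the fraction of the nodes of depth $i$ that are faithful in epoch $e$. The
faithful nodes own $B^d\sum_iq_i(e)$ coordinates. No epoch is genuine, so
Lem.~\ref{lem:epoch}.2 gives $\sum_iq_i(e)<\gamma d$ for all $e$. Hence
\[
 \sum_{e=0}^{d-1}\sum_{i=0}^{d-1}q_i(e+i)
 \le\sum_{e=0}^{2d-2}\sum_{i=0}^{d-1}q_i(e)<2\gamma d^2,
\]
and we can fix $e$ with
\begin{equation}\label{eq:diag}
 \sum_{i=0}^{d-1}q_i(e+i)<2\gamma d .
\end{equation}

For a leaf $v$ and $0\le i<d$, let $v_i$ be its prefix of length $i$, let
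$\sigma_i$ be the sign of the letter that follows $v_i$, and let
$f_i=f_{v_i}(e+i)$. Note that $f_i$ is determined by $v_i$. Put
\[
 Z=\sum_{i<d}f_i,\qquad
 \nu(v)=\mu(v)\prod_{i<d}\Bigl(1-\frac{\sigma_if_i}J\Bigr).
\]
The weights in (\ref{eq:bias}) are nonnegative and sum to $1$. So $\nu$ is a
probability distribution on the leaves, and $d$ applications of
Lem.~\ref{lem:bias} give
\begin{equation}\label{eq:split}
 V_{\rt}(e)\le\nu(\text{good})
 \le\nu(Z<d/2)+\nu(\text{good and }Z\ge d/2).
\end{equation}

We bound the first summand by comparing $\nu$ with $\mu$. By (\ref{eq:diag}),
$\mathbb E_\mu[d-Z]<2\gamma d$. Markov's inequality gives
$\mu(Z<d/2)\le4\gamma$. Under $\mu$ the sign $\sigma_i$ is uniform given $v_i$,
so
\[
 \mathbb E_\mu\bigl[(1-\sigma_if_i/J)^2\bigm|v_i\bigr]\le1+J^{-2}.
\]
The factors with smaller indices are determined by $v_i$. Conditioning
successively, we obtain
$\mathbb E_\mu[(\nu/\mu)^2]\le(1+J^{-2})^d\le\exp(16C^2)$. The Cauchy--Schwarz
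inequality and (\ref{eq:const}) now give
\[
 \nu(Z<d/2)\le\sqrt{\exp(16C^2)\cdot4\gamma}\le\delta/2 .
\]

For the second summand, let $Y=\sum_{i<d}(\sigma_i+f_i/J)$. We have
$\mathbb E_\nu[\sigma_i\mid v_i]=-f_i/J$. So under $\nu$ the terms of $Y$ are
martingale differences, each of conditional variance at most $1$, and
$\mathbb E_\nu[Y^2]\le d$. At a good leaf with $Z\ge d/2$,
\[
 Y\ge-C\sqrt d+\frac d{2J}=C\sqrt d,
\]
because $\sqrt d=4CJ$. By Chebyshev's inequality the second summand is at most
$C^{-2}\le\delta/2$.

Now (\ref{eq:split}) yields $\sem{\xi,\varphi_{s,a}}\le V_{\rt}(e)\le\delta$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:complexity}}
\begin{proof}
\emph{Item 1.} Take the automaton $\A$ of Prop.~\ref{prop:upper} for
$\varepsilon=(\beta-\alpha)/2$. By Lem.~\ref{lem:lasso}, it suffices to decide
whether $\A\times\K$ has a reachable state that lies on a cycle and has
acceptance value greater than $\alpha$. Guessing the path and the cycle state by
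state gives the space bound. A search of the explicit product gives the time
bound.

\smallskip
For the other two items let $\delta=\min\{\alpha,1-\beta\}<\frac12$. For a
machine $M$, a large enough $s$ and $|x|\le s^4$, Thm.~\ref{thm:sim} shows that
$(\K_x,\varphi_{s,s})$ satisfies the promise of $\Gap(\alpha,\beta)$. It is a
positive instance exactly if $M$ accepts $x$ with $s$ cells. Its parameters are
$n=O(s/\log\log s)$ and $|\K_x|=O(s^4)$. In particular, any bound of the form
$o(n\log\log n)$ is $o(s)$ on these instances.

\smallskip\noindent\emph{Item 2.}
The nondeterministic space hierarchy theorem, a consequence of closure under
complement~\cite{Imm88,Sze88}, provides a binary language that is accepted in
nondeterministic space $O(|x|)$ but not in nondeterministic space $o(|x|)$. Let
$M$ accept it with $s=\Theta(|x|)$ cells. Suppose that an algorithm as in item~2
exists. We run it on $(\K_x,\varphi_{s,s})$, recomputing each symbol of the
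instance on demand in space $s^{o(1)}$. This accepts the language in
nondeterministic space $o(s)+O(\log s)+s^{o(1)}=o(|x|)$, a contradiction.

\smallskip\noindent\emph{Item 3.}
A 3-CNF formula with $\ell$ variables and no repeated clauses has an encoding
$x$ of length $O(\ell^3\log\ell)$. A machine can guess and check an assignment
with $s=\Theta(\ell)$ cells, and $|x|\le s^4$ for large $\ell$. The instance
$(\K_x,\varphi_{s,s})$ is built in polynomial time. An algorithm as in item~3
would therefore decide 3-SAT in time $2^{o(\ell)}$.
\end{proof}

\end{document}
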